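# Federated Learning with Heterogeneous Privacy: Exact Optimality among All Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with heterogeneous differential privacy (DP) lets each client choose how strongly its data is protected. For Gaussian federated linear regression, Aldaghri, Mahdavifar and Beirami proved that their algorithm FedHDP makes Bayes optimal use of a given collection of noisy updates. We optimize over the privacy mechanism as well, allowing every nonlinear or interactive protocol with the same Gaussian privacy guarantees.

For orthogonal designs with arbitrary sample sizes and privacy levels, we find the exact optimal risk of the server and of each client, in every dimension and for any number of clients. One global model attains the server's optimum and gives each client at most $9/8$ times the excess risk of a mechanism built for that client alone. We also give a necessary and sufficient condition for all parties to be exactly optimal at once. With $l$ private groups, the noise calibration of FedHDP loses a factor of up to $l$.

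For arbitrary designs, a semidefinite program describes all achievable risks, and the worst-case cost of serving everyone at once lies between $d$ and $d+1$ in dimension $d$. Finally, when many clients opt out, the closed-form risks remain asymptotically exact in high dimension under standard client-level concentrated DP, with clipping included.

## 1 Introduction

Models trained by FL can reveal client data, so updates are commonly randomized. Clients differ in how much protection they want, and a good algorithm should exploit these differences.

Aldaghri, Mahdavifar and Beirami [1] studied this problem in the hierarchical Gaussian model of Li et al. [2]. Their analysis assumes orthogonal designs, equal sample sizes and no clipping, and adds separate Gaussian noise for each privacy group. Their Theorem 5 states that, with two groups, a weighted average followed by a local regularization step is Bayes optimal for the server and all clients. They also sketch the case of more groups. Liu et al. [3, Theorem E.5] optimize the regularization under unequal sample sizes and noise levels. Both results take the noisy updates as given, so neither says whether another equally private mechanism would do better.

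A second line of work concerns a single mean. The best affine estimator under heterogeneous DP has weights that grow with the privacy budget and then saturate [4, 5, 6]. Our weights have this known shape. Chaudhuri, Miagkov and Courtade [6] prove that such an estimator is minimax up to a constant factor for bounded scalar data. Dong and Ge [7] treat Gaussian data up to logarithmic factors. Cyffers and Ziani [8] use the best affine estimator as a benchmark, noting that it may not be optimal among all estimators. These works use pure DP and do not consider personalization.

Cramér–Rao arguments have been used to justify Gaussian noise among additive mechanisms [9, 10], among unbiased mechanisms [11], and under one prescribed matrix bound on Fisher information [12]. Our reduction to linear protocols adapts this idea. In our problem each client imposes its own constraint, and $N+1$ parties with different side information compete for the same budgets. To our knowledge, the exact optimum of this problem was not known.

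### Organization & Contributions

- In Section 2, we formalize the guarantee that unclipped Gaussian noise provides and define optimality among all protocols with that guarantee.
- In Section 3.1, we solve the problem for orthogonal designs. We give the optimal global and local risks, determine when they can be attained together, and quantify the gain over FedHDP.
- In Section 3.2, we remove all assumptions on the designs.
- In Section 4, we add clipping and transfer the formulas to standard client-level privacy.

## 2 Privacy Guarantees and Objectives

**Federated linear regression:** There are $N\ge2$ clients. The global parameter is $\phi\sim\mathcal N(0,a_0^{-1}I_d)$ with $a_0>0$. Client $i$ has a parameter $\phi_i$ and observes $X_i$, where
$$\phi_i=\phi+\mathcal N(0,\tau^2I_d),\qquad X_i=H_i\phi_i+\mathcal N(0,\Sigma_i).$$
All noise terms are independent. The quantities $a_0$, $\tau^2$, $H_i$ and $\Sigma_i\succ0$ are public. The vector $X_i$ can be either the response vector or the local least-squares estimate.

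*Orthogonal designs* are the case $H_i=I_d$, $\Sigma_i=\alpha_i^2I_d$. This is the least-squares estimate when the feature matrix satisfies $F_i^\top F_i=n_iI_d$ and the response noise has variance $n_i\alpha_i^2$. The model of [1] has equal $\alpha_i$ and the flat prior $a_0\downarrow0$.

**Privacy guarantees:** Let $\Phi$ be the standard normal distribution function. Two laws $P,P'$ are *$m$-close* if
$$P'(E)\le\Phi\big(\Phi^{-1}(P(E))+m\big)\quad\text{for every event }E.$$
This is the relation that defines Gaussian DP [13]. It is symmetric, is preserved by post-processing, and satisfies the triangle inequality.

A randomized function of $X=(X_1,\dots,X_N)$ *protects client $i$ at level* $\mu_i\in[0,\infty]$ if its laws at inputs $x,x'$ that differ only in block $i$ are always $\mu_i\|x_i-x_i'\|$-close. Scaling the guarantee with distance follows [14]. A client is *private* if $\mu_i<\infty$. A non-private client imposes no constraint.

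This is exactly the guarantee available in the unclipped analysis of [1]. An average of $N_g$ updates with noise $\mathcal N(0,\gamma_g^2I_d)$ protects each member at level
$$\mu_i=1/(N_g\gamma_g).\tag{1}$$

**Protocols:** A protocol is any randomized map from $X$ to a server estimate $\theta_0$ and client estimates $\theta_1,\dots,\theta_N$. The server is trusted, and the computation may use any number of rounds. Each of the following classes contains the next.

- *Individually private:* each $\theta_k$ protects every client $i\ne k$.
- *Jointly private* [15]: for every $i$, the tuple $(\theta_k)_{k\neq i}$ protects client $i$.
- *Broadcast:* one message $Y$ protects every client, $\theta_0$ is a function of $Y$, and $\theta_j$ is a function of $(Y,X_j)$.

**Objectives:** Put $m_0=\phi$ and $m_j=\mathbb E[\phi_j\mid\phi,X_j]$, and define
$$\mathcal E_k=\mathbb E\|\theta_k-m_k\|^2 .$$
Thus $\mathcal E_0$ is the server's Bayes risk. The Bayes risk of client $j$ is $\mathcal E_j+\mathbb E\|m_j-\phi_j\|^2$, and no protocol affects the second term. An approximation factor for the excess risk $\mathcal E_j$ therefore also holds for the full risk.

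Let $\mathcal E_k^*$ be the infimum of $\mathcal E_k$ over individually private protocols. This benchmark lets party $k$ spend everyone's budget on its own objective.

## 3 Analyzing Heterogeneous Privacy over All Mechanisms

### 3.1 Federated Linear Regression with Orthogonal Designs

Assume all $\mu_i>0$. Write $\sigma_i^2=\alpha_i^2+\tau^2$, $a_i=\sigma_i^{-2}$ and $\kappa_i=\alpha_i^2/\sigma_i^2$. Let $t\ge0$ be the unique solution of
$$t=\sum_{i\text{ private}}\mu_i\,(1-t\mu_i\sigma_i^2)_+ .\tag{2}$$
Set $u_i=(1-t\mu_i\sigma_i^2)_+$ for private clients and $u_i=0$ for the others, and let
$$b_i=a_i(1-u_i),\qquad J=\sum_{i=1}^N b_i .$$
For a private client, $b_i=\min\{a_i,t\mu_i\}$. We call that client *binding* if $t\mu_i<a_i$ and *slack* if $t\mu_i>a_i$. Throughout, $Z$ denotes an independent standard Gaussian vector.

> **Algorithm 1 (linear regression).**
>
> **At the server:** Broadcast $Y=\sum_i b_iX_i+tZ$ and set $\theta_0=Y/(a_0+J)$.
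>
> **At client $j$:** Put $g_j=(J-b_j)/(J-b_j^2\sigma_j^2)$ and $J_j=a_j+g_j(J-b_j)$. Output
> $$\theta_j=(1-\kappa_j)X_j+\kappa_j\,\frac{a_jX_j+g_j(Y-b_jX_j)}{a_0+J_j}.$$

The message protects every client, because $b_i\le t\mu_i$ for each private $i$. At $a_0=0$, the local step reduces to the regularized estimate of [1, 2], with a closed-form parameter for any number of privacy levels:
$$\theta_j=\frac{X_j+\lambda_j\theta_0}{1+\lambda_j},\qquad \lambda_j=\frac{\alpha_j^2}{\tau^2+u_j/(J-b_j)}.$$

#### 3.1.1 Optimal Global Estimate

**Theorem 1 (Global optimality).**

**(a)** $\mathcal E_0^*=d/(a_0+J)$, and Algorithm 1 attains this value.

**(b)** Let $M$ be any mechanism that protects every client. Its laws under fixed parameters $\phi$ and $\phi'$ are $\sqrt J\,\|\phi-\phi'\|$-close. Hence no test of $\phi$ against $\phi'$ based on $M$ beats the best test based on $Y\sim\mathcal N(J\phi,JI_d)$.

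**(c)** Let $d=1$, and let $\delta$ be any estimator that protects every client. There is a function $\delta^*$ such that
$$\mathbb E_\phi L(\phi,\delta^*(Y))\le\mathbb E_\phi L(\phi,\delta)$$
for every $\phi$ and every loss $L(\phi,\cdot)$ that vanishes at $\phi$ and is nondecreasing away from $\phi$ on each side.

Part (a) covers the flat prior. The estimate $Y/J$ has constant risk $d/J$, which is the limit of the optimal Bayes risks, so it is also exactly minimax.

Part (c) says that in point estimation the same message is optimal for every prior and every such loss. Universal optimality of this kind was known for releasing a query under a common budget [16, 17]. Here the target is a population parameter and the budgets are arbitrary.

#### 3.1.2 Optimal Local Estimates

Let $t_j$ and $J_j^*$ be the values of $t$ and $J$ when $\mu_j$ is replaced by $\infty$. Let $\omega_j=b_j/J$ be the relative weight of client $j$ in the global model.

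**Theorem 2 (Local optimality).**

**(a)** $\mathcal E_j^*=d\kappa_j^2/(a_0+J_j^*)$.

**(b)** Algorithm 1 satisfies, for all clients at once,
$$\mathcal E_j\le\min\Big\{\frac98,\ \frac1{1-\omega_j}\Big\}\,\mathcal E_j^* .$$
The constant $9/8$ is sharp for this algorithm.

**(c)** Suppose at least two clients are binding. A jointly private protocol with $\mathcal E_k=\mathcal E_k^*$ for all $k=0,\dots,N$ exists if and only if no private client is slack. In that case, broadcasting two vectors suffices.

Consider the model of [1] with common variance $\sigma^2$ and two groups at levels $\mu_{(1)}>\mu_{(2)}$, the stricter having $N_2\ge2$ members. If the first group is non-private, all parties can be exactly optimal together. If both groups are private, evaluating (2) at $t=1/(\sigma^2\mu_{(1)})$ shows that this is possible precisely when
$$N_2\,\sigma^2\mu_{(2)}\big(\mu_{(1)}-\mu_{(2)}\big)\le1 .$$

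**Remark:** In the derivation of $\lambda_j^*$ in [1], a client's own contribution to the global model appears without its noise. This presumes that the client knows and removes that noise. Our noise is secret, and Theorem 2 needs no such knowledge.

#### 3.1.3 Privacy-Utility Trade-off

**Corollary 3 (Comparison with FedHDP).** Take the flat prior.

**(a)** Let $\nu_i\ge0$ be any variances, not all zero. The inverse-variance average of the independently noised updates $X_i+\mathcal N(0,\nu_iI_d)$ has the least server risk among all estimators that protect every client at least as well as this average does.

**(b)** Suppose the $\sigma_i$ are equal and there are $l\ge1$ private groups, possibly with some non-private clients. Calibrate each group separately by (1), as FedHDP does. The ratio of its server risk to the optimum $d/J$ equals $1$ if $l=1$. If $l\ge2$, the ratio lies in $(1,l]$, and its supremum is $l$.

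Part (a) extends the optimality of the FedHDP aggregate to all equally private mechanisms. Part (b) shows that group-by-group calibration adds more noise than the requested levels require. The optimal variances are $\nu_i=1/b_i-\sigma_i^2$.

### 3.2 Extension to Arbitrary Designs

Now let $H_i$, $\Sigma_i$ and $\mu_i\in[0,\infty]$ be arbitrary. In particular, a client may have fewer than $d$ samples. Subscripts on matrices select blocks, and $-i$ denotes all parties except $i$.

**Theorem 4 (Arbitrary designs).**

**(a)** The finite risk vectors $(\mathcal E_0,\dots,\mathcal E_N)$ of jointly private protocols are exactly those of the protocols $\theta=WX+S^{1/2}Z$ with $S\succeq0$ and
$$W_{-i,i}W_{-i,i}^\top\preceq\mu_i^2S_{-i,-i}\quad\text{for every private }i .$$
Minimizing any nonnegative combination of the risks is therefore a semidefinite program.

**(b)** Some broadcast of a single vector in $\mathbb R^d$ achieves $\mathcal E_0\le d\,\mathcal E_0^*$ and $\mathcal E_j\le(d+1)\,\mathcal E_j^*$ for all $j$.

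**(c)** For every $d$ and every $c<d$, there is an instance in which each jointly private protocol has a client with $\mathcal E_j>c\,\mathcal E_j^*$.

The dimension-free factor in Theorem 2 therefore cannot extend to general designs, even if the server sends a separate message to each client.

## 4 The Algorithm with Clipping

Standard client-level privacy, as defined in [1], compares a client's dataset with the empty dataset. We use this adjacency with zero-concentrated DP (zCDP) [18] and budgets $\rho_i\in(0,\infty]$. The designs are orthogonal and at least one client is private. Define
$$\mu_i=\sqrt{\frac{2\rho_i}{d\sigma_i^2}},\qquad \bar\rho=\max_{i\text{ private}}\rho_i,\qquad \bar a=a_0+\sum_{i\text{ non-private}}a_i,$$
$$\eta=\max_{i\text{ private}}\frac{a_i}{\bar a},\qquad \zeta=\sqrt{1+\eta}\,\Big(1+\sqrt{\tfrac{2\log 2N}{d}}\Big).$$
With equal sample sizes, $\eta$ is at most the reciprocal of the number of non-private clients.

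> **Algorithm 2 (with clipping).**
>
> **At the server:** Broadcast $\bar X=\bar a^{-1}\sum_{i\text{ non-private}}a_iX_i$. Project each private $X_i$ onto the ball of radius $\zeta\sigma_i\sqrt d$ around $\bar X$, and represent an empty dataset by $\bar X$. Run the server step of Algorithm 1 on these vectors, with levels $\mu_i/\zeta$.
>
> **At client $j$:** Run the corresponding client step. Use the projected vector only when subtracting the client's own contribution from $Y$.

**Theorem 5 (Client-level privacy).** Let $\mathcal E_k^*$ be the values in Theorems 1 and 2 for the levels $\mu_i$ above.

**(a)** If $\theta_k$ is $\rho_i$-zCDP for every client $i\ne k$, then $\mathcal E_k\ge e^{-2\bar\rho/d}\,\mathcal E_k^*$.

**(b)** The broadcast of Algorithm 2 is $\rho_i$-zCDP for every $i$. With $\Lambda=\zeta^2\big(1+\sqrt{(1+\eta)/d}\big)^2$ and $\omega_j$ the weights it uses,
$$\mathcal E_0\le\Lambda\,\mathcal E_0^*,\qquad \mathcal E_j\le\Lambda\min\Big\{\frac98,\frac1{1-\omega_j}\Big\}\,\mathcal E_j^* .$$

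If $\eta\to0$ and $\bar\rho+\log N=o(d)$, these bounds agree to a factor $1+o(1)$ for the server and for every client with $\omega_j\to0$. No other condition on the privacy profile is needed.

## 5 Conclusion

We studied federated linear regression when both the estimator and the privacy mechanism may be chosen freely. For orthogonal designs, a weighted average with one shared noise vector is exactly optimal for the server and within $9/8$ of optimal for every client. For general designs, linear Gaussian protocols still suffice, but the clients' objectives can conflict by a factor of $d$.

## Appendix: Organization

- Appendix A proves Theorem 1(a), Theorem 2, Corollary 3 and Theorem 4.
- Appendix B proves Theorem 1(b) and (c).
- Appendix C proves Theorem 5.
- Appendix D states the limitations.

## A Derivations for Federated Linear Regression

### A.1 Reduction to Linear Gaussian Protocols

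We use two facts from [13].

**(G1)** Two laws are $m$-close if and only if they are the images of $\mathcal N(0,1)$ and $\mathcal N(m,1)$ under one Markov kernel. By data processing, their $\chi^2$-divergence is then at most $e^{m^2}-1$.

**(G2)** Suppose two laws of a first variable are $m_1$-close and, for each value of that variable, two conditional laws of a second variable are $m_2$-close. Then the joint laws are $\sqrt{m_1^2+m_2^2}$-close.

**Lemma 6 (Linearization).** Let $\theta=(\theta_0,\dots,\theta_N)$ be a protocol with finite risks. Put
$$\Omega=\mathbb EXX^\top,\qquad W=\mathbb E[\theta X^\top]\Omega^{-1},\qquad S=\mathbb E(\theta-WX)(\theta-WX)^\top .$$
Then $\theta'=WX+S^{1/2}Z$ has the same risks as $\theta$. If a tuple of outputs $\theta_C$ protects client $i$ at level $\mu<\infty$, then
$$W_{C,i}W_{C,i}^\top\preceq\mu^2S_{C,C}.\tag{3}$$
For any $W$ and $S\succeq0$, condition (3) implies that $\theta'_C$ protects client $i$ at level $\mu$.

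*Proof.* The pairs $(\theta,X)$ and $(\theta',X)$ have the same second moments. Given $X$, both outputs are independent of $m_k$, and $\mathbb E[m_k\mid X]$ is linear in $X$. Hence the risks agree.

Fix a vector $z$ and a unit vector $\Delta$ supported on block $i$. Let $T$ be $z^\top\theta_C$ truncated to $[-R,R]$, and let $f(x)=\mathbb E[T\mid X=x]$. By Cauchy–Schwarz and (G1),
$$f(x+h\Delta)-f(x)\le\sqrt{e^{\mu^2h^2}-1}\,\sqrt{\operatorname{Var}(T\mid X=x)} .$$
Since $X\sim\mathcal N(0,\Omega)$,
$$\mathbb Ef(X+h\Delta)=\mathbb E\Big[f(X)\exp\big(h\Delta^\top\Omega^{-1}X-\tfrac{h^2}{2}\Delta^\top\Omega^{-1}\Delta\big)\Big].$$
Average the inequality over $X$, divide by $h$, and let $h\downarrow0$. This gives
$$\mathbb E[T\,X^\top\Omega^{-1}\Delta]\le\mu\sqrt{\mathbb E\operatorname{Var}(T\mid X)}\le\mu\sqrt{z^\top S_{C,C}\,z}.$$
The last step holds because truncation does not increase variance and the conditional mean is the best predictor. As $R\to\infty$, the left side tends to $z^\top W_{C,i}\Delta_i$. Maximizing over $\Delta$ proves (3).

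Finally, (3) gives a factorization $W_{C,i}=S_{C,C}^{1/2}B_i$ with $\|B_i\|_{\rm op}\le\mu$. A change in $x_i$ therefore acts as a shift of the underlying standard Gaussian by a vector of length at most $\mu\|x_i-x_i'\|$. ∎

When only some outputs matter, we set the others to zero before applying the lemma.

### A.2 Global Estimate

Equation (2) says $t=\sum_{i\text{ private}}\mu_iu_i$, and $b_i=t\mu_i$ whenever $u_i>0$. Hence $t^2=\sum_ib_iu_i$. Since $b_i\sigma_i^2=1-u_i$,
$$t^2+\sum_ib_i^2\sigma_i^2=J.\tag{4}$$
In particular, $Y\sim\mathcal N(J\phi,JI_d)$ given $\phi$.

For $v\in\mathbb R^N$ vanishing on the non-private clients, define
$$Q(v)=\sum_ia_i(1-v_i)^2+\Big(\sum_{i\text{ private}}\mu_i|v_i|\Big)^2 .$$

**Lemma 7 (Scalar problem).** Over $s\ge0$ and $w\in\mathbb R^N$ with $|w_i|\le\mu_is$ for private $i$, the function
$$\mathcal R(w,s)=a_0^{-1}\Big(1-\sum_iw_i\Big)^2+\sum_iw_i^2\sigma_i^2+s^2$$
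has minimum $1/(a_0+J)$, attained only at $(w,s)=(b,t)/(a_0+J)$. Moreover, $J=Q(u)=\min_vQ(v)$.

*Proof.* For feasible $(w,s)$ and any $v$,
$$1\le\Big(1-\sum_iw_i\Big)+\sum_iw_i(1-v_i)+s\sum_{i\text{ private}}\mu_i|v_i|\le\sqrt{\mathcal R(w,s)\,\big(a_0+Q(v)\big)},$$
where the second step is Cauchy–Schwarz. By (4), $Q(u)=J$. The stated point is feasible, and by (4) its value is $1/(a_0+J)$. This proves both minimality claims. Uniqueness follows from strict convexity of $\mathcal R$ on the convex feasible set. ∎

*Proof of Theorem 1(a).* Apply Lemma 6 and fix a coordinate $r$. Put $w_i=(W_{0,i})_{rr}$ and $s^2=(S_{0,0})_{rr}$. By (3), $(w,s)$ is feasible. Coordinate $r$ of $\theta_0'$ has mean squared error at least $\mathcal R(w,s)$, since the other coordinates of the $X_i$ contribute an independent centered term. Summing over $r$ gives $\mathcal E_0\ge d/(a_0+J)$. Algorithm 1 uses the minimizer of Lemma 7 in each coordinate. ∎

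### A.3 Personalized Local Estimates

*Proof of Theorem 2(a).* Here $m_j=(1-\kappa_j)X_j+\kappa_j\phi$. Write $\theta_j=(1-\kappa_j)X_j+\kappa_j\tilde\phi$. Then
$$\mathcal E_j=\kappa_j^2\,\mathbb E\|\tilde\phi-\phi\|^2,$$
and $\tilde\phi$ protects a client $i\ne j$ exactly when $\theta_j$ does. Apply Theorem 1(a) with $\mu_j=\infty$. ∎

*Proof of Theorem 2(b).* Given $\phi$, the vector $Y-b_jX_j$ is independent of $X_j$. It has mean $(J-b_j)\phi$ and covariance $(J-b_j^2\sigma_j^2)I_d$. The fraction in the client step is therefore the posterior mean of $\phi$, and
$$\mathcal E_j=d\kappa_j^2/(a_0+J_j).$$

We claim that
$$J_j^*\le U:=J+a_j-b_j .$$
This is an equality if $j$ is non-private. Otherwise, use Lemma 7 with the vector $u$ whose $j$th entry is reset to zero. Since $0\le\mu_ju_j\le t$, we have $(t-\mu_ju_j)^2\le t^2-b_ju_j$. Thus
$$J_j^*\le J-b_j^2\sigma_j^2+a_j-b_ju_j=U.$$

Put $x=b_j/J\in(0,1)$ and $y=b_j/a_j\in(0,1]$. Then
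$$\frac UJ=\frac{x+y-xy}{y},\qquad \frac{J_j}{J}=\frac xy+\frac{(1-x)^2}{1-xy},$$
and so
$$1-\frac{J_j}{U}=\frac{x(1-x)\,y(1-y)}{(1-xy)(x+y-xy)}.\tag{5}$$
Let $p_0=(1-x)(1-y)$, $p_1=x(1-y)$, $p_2=(1-x)y$ and $p_3=xy$. The numerator of (5) is $p_0p_3=p_1p_2$. By the AM–GM inequality, the denominator satisfies
$$(p_0+p_1+p_2)(p_1+p_2+p_3)\ge9\,(p_0p_3\,p_1^2p_2^2)^{1/3}=9p_1p_2 .$$
So (5) is at most $1/9$. It is also at most $x=\omega_j$, because $p_0\le1-xy$ and $y\le x+y-xy$. Both bounds now follow from
$$\frac{\mathcal E_j}{\mathcal E_j^*}\le\frac{a_0+U}{a_0+J_j}\le \frac U{J_j}.$$

For sharpness, take $N=2$, $(a_1,a_2)=(1,\tfrac12)$ and $(\mu_1,\mu_2)=(1,\infty)$. Then $t=\tfrac12$, $J_1=\tfrac43$ and $J_1^*=\tfrac32$. The ratio tends to $9/8$ as $a_0\downarrow0$. ∎

### A.4 Simultaneous Optimality

*Proof of Theorem 2(c).* The right side of (2) is nonincreasing in $t$, and making $j$ non-private removes a term. Hence $t_j\le t$, with strict inequality if $j$ is binding.

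*Sufficiency.* Suppose no client is slack. Broadcast
$$Y_{\rm p}=\sum_{i\text{ private}}\mu_iX_i+Z,\qquad Y_{\rm np}=\sum_{i\text{ non-private}}a_iX_i .$$
This pair protects every client. The optimal statistic for the server and for the non-private clients is $tY_{\rm p}+Y_{\rm np}$. For a private client $j$, we have $t_j\mu_i\le a_i$ for all private $i$. Its optimal statistic is therefore $t_j(Y_{\rm p}-\mu_jX_j)+Y_{\rm np}+a_jX_j$, which it can compute.

*Necessity.* Let $i\ne j$ be binding and let $k$ be slack. Then $0<t_j<t$. Suppose a jointly private protocol is optimal for both the server and client $j$, and apply Lemma 6.

Optimality forces equality in Lemma 7 in every coordinate, for both parties. Let $\xi_0$ and $\xi_j$ be the first coordinates of $\theta_0'$ and $\theta_j'$, scaled so that their added noises have variance one. Let $\varrho$ be the correlation of these two noises. By uniqueness in Lemma 7, for each private $n\ne j$ the first coordinate of $X_n$ has coefficient
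$$\min\{\mu_n,a_n/t\}\ \text{ in }\xi_0,\qquad \min\{\mu_n,a_n/t_j\}\ \text{ in }\xi_j .$$

For $n=i$, both coefficients equal $\mu_i$. Applying (3) to $\xi_0+\xi_j$ gives $4\mu_i^2\le\mu_i^2(2+2\varrho)$, so $\varrho=1$. Thus $\xi_0-\xi_j$ contains no added noise, and (3) for client $k$ forces its two coefficients to agree. However, the first is $a_k/t$, which is strictly smaller than both $\mu_k$ and $a_k/t_j$. This is a contradiction. ∎

### A.5 Privacy-Utility Trade-off

*Proof of Corollary 3.* (a) Set $b_i=1/(\sigma_i^2+\nu_i)$ and $t^2=\sum_ib_i^2\nu_i$. Given $X$, the average has the law of $(\sum_ib_iX_i+tZ)/\sum_ib_i$. It therefore protects client $i$ at level exactly $\mu_i=b_i/t$. For these levels, $1-t\mu_i\sigma_i^2=b_i\nu_i$ and $\sum_i\mu_ib_i\nu_i=t$. So $t$ solves (2), the average is $Y/J$, and Theorem 1(a) applies.

(b) FedHDP has risk $d/J_F$, where $J_F=\sum_gN_g/(\sigma^2+N_g\gamma_g^2)$ and $\gamma_g=0$ for the non-private group. Applying Lemma 7 to each group separately gives $J_F=\min_vQ_F(v)$, where
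$$Q_F(v)=\sum_ia_i(1-v_i)^2+\sum_{g\text{ private}}\Big(\sum_{i\in g}\mu_i|v_i|\Big)^2 .$$
Since $Q_F\le Q\le l\,Q_F$, we obtain $J_F\le J\le l\,J_F$.

The function $Q_F$ is strictly convex, and its minimizer is positive on every private group. If $l\ge2$, then $Q>Q_F$ at that point, so $J>J_F$. Finally, let all clients be private, let every $\gamma_g$ equal $\gamma$, and let $\sigma\to0$. Then $J_F\to l/\gamma^2$ and $J\to(\sum_i\mu_i)^2=l^2/\gamma^2$. ∎

### A.6 Extension to Arbitrary Designs

*Proof of Theorem 4(a).* Apply Lemma 6 with $C=-i$ for each private $i$. By Schur complements, the constraints are linear matrix inequalities in $(W,S)$. Each risk is a convex quadratic in $W$ plus $\operatorname{tr}S_{k,k}$. ∎

For the remaining parts, let $V_i=\tau^2H_iH_i^\top+\Sigma_i$ and $A_i=H_i^\top V_i^{-1}H_i$. Consider the release consisting of all non-private $X_i$ together with
$$\sum_{i\text{ private}}B_iX_i+Z,\qquad\|B_i\|_{\rm op}\le\mu_i .\tag{6}$$
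Let $B$ be the block row of the $B_i$ and put $K=B^\top B$. The possible matrices $K$ form the compact convex set
$$\mathcal K=\{K\succeq0:\ K_{ii}\preceq\mu_i^2I\text{ for all private }i\}.$$

Let $\mathcal I(K)$ be the Fisher information of this release about $\phi$. The ridge regression identity
$$x^\top B^\top(I+BVB^\top)^{-1}Bx=\min_v\big\{\|Bv\|^2+(x-v)^\top V^{-1}(x-v)\big\}$$
gives
$$h^\top\mathcal I(K)h=\min_v\Big\{v^\top Kv+\sum_{i\text{ private}}(H_ih-v_i)^\top V_i^{-1}(H_ih-v_i)\Big\}+\sum_{i\text{ non-private}}h^\top A_ih .\tag{7}$$
Thus $\mathcal I$ is continuous and concave in the semidefinite order.

**Lemma 8 (One release for all directions).** There is $K^*\in\mathcal K$ with $\mathcal I(K)\preceq d\,\mathcal I(K^*)$ for all $K\in\mathcal K$.

*Proof.* We use the determinant argument of Kiefer and Wolfowitz [19]. For $\epsilon>0$, let $K_\epsilon$ maximize $\det(\epsilon I+\mathcal I(K))$. Put $P=\epsilon I+\mathcal I(K_\epsilon)$ and $P'=\epsilon I+\mathcal I(K)$. Concavity gives $\det((1-s)P+sP')\le\det P$ for $s\in[0,1]$. Differentiating at $s=0$ gives $\operatorname{tr}(P^{-1}P')\le d$, and so $P'\preceq dP$. Let $K^*$ be a limit point of $K_\epsilon$ as $\epsilon\downarrow0$. ∎

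*Proof of Theorem 4(b).* Given $\phi$, the release for $K^*$ is Gaussian with fixed covariance and mean linear in $\phi$. It therefore has a linear sufficient statistic $Y^*\in\mathbb R^d$. Broadcast $Y^*$, and let each party use its posterior mean.

The server's posterior precision for $\phi$ is $P=a_0I+\mathcal I(K^*)$. Let $P_j$ be the posterior precision given $(Y^*,X_j)$. Conditioning on more variables decreases a Gaussian covariance, so $P_j\succeq P$ and $P_j\succeq A_j$.

By Lemma 6 and the factorization in its proof, a competing server estimate may be taken to be a function of a release of the form (6). Its posterior precision is at most $dP$ by Lemma 8, which proves the server bound.

Likewise, a competing estimate for client $j$ may be taken to be a function of $X_j$ and of a release of the form (6) that does not involve $X_j$. These are independent given $\phi$. Its posterior precision is therefore at most
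$$dP+A_j\preceq(d+1)P_j .$$
Write $m_j=L_j\phi+L_j'X_j$. The competitor has excess risk at least $\operatorname{tr}(L_jP_j^{-1}L_j^\top)/(d+1)$, while ours equals $\operatorname{tr}(L_jP_j^{-1}L_j^\top)$. ∎

*Proof of Theorem 4(c).* Take $\tau=1$, all $\Sigma_i=I$, a small $\mu>0$, and $a_0=\mu^3$. There are two kinds of clients.

- For $k=1,\dots,d$, client $k$ has $H_k=e_k^\top$ and level $\mu$.
- For each $s\in\{\pm d^{-1/2}\}^d$, client $s$ has $H_s=I-ss^\top$ and level $0$.

The estimate
$$\theta_s=H_sX_s+s\Big(\sum_{k=1}^ds_kX_k+\frac{Z}{\mu\sqrt d}\Big)$$
protects every other client. Hence $\mathcal E_s^*\le1/(d\mu^2)+O(1)$ as $\mu\to0$.

Now take a jointly private protocol. We may assume that the clients of the second kind have finite risks. Apply Lemma 6 to the tuple of their outputs. By (3), $\theta_s'$ does not involve $X_{s'}$ for $s'\ne s$. Each $\theta_s'$ is therefore a function of $X_s$ and one common release $\sum_{k\le d}B_kX_k+Z$ with $\|B_k\|\le\mu$.

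By (7), this release has information at most $K=B^\top B$. The average of $s^\top Ks$ over $s$ is $\operatorname{tr}K/d\le\mu^2$, so some $s$ has $s^\top Ks\le\mu^2$. Since $A_ss=0$, the posterior precision $P_s$ of that client satisfies $s^\top P_ss\le a_0+\mu^2$. Also $s^\top m_s=s^\top\phi$. Therefore
$$\mathcal E_s\ge s^\top P_s^{-1}s\ge\frac1{\mu^3+\mu^2}.$$
The ratio of this bound to $1/(d\mu^2)+O(1)$ tends to $d$. ∎

## B Testing and Federated Point Estimation

*Proof of Theorem 1(b).* We split the shift $h=\phi'-\phi$ into a part hidden by sampling noise and a part hidden by privacy. A related split for pure DP appears in [20].

Under $\phi$, draw $X_i\sim\mathcal N(\phi,\sigma_i^2I)$ and run $M$ on $X$. Under $\phi'$, draw $X_i\sim\mathcal N(\phi+(1-u_i)h,\sigma_i^2I)$ and run $M$ on $(X_i+u_ih)_{i\le N}$. Both procedures produce the correct output law.

The two laws of $X$ are $\|h\|\big(\sum_ia_i(1-u_i)^2\big)^{1/2}$-close. For fixed $X$, changing one private client at a time shows that the two output laws are $t\|h\|$-close. By (G2), the unconditional output laws are $\sqrt{Q(u)}\,\|h\|$-close, and $Q(u)=J$. By the Neyman–Pearson lemma, half-space tests based on $Y$ attain this bound. ∎

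*Proof of Theorem 1(c).* We match threshold tests, in the manner of Lehmann [21]. Put $G=Y/J\sim\mathcal N(\phi,1/J)$ and
$$z_\phi(c)=\Phi^{-1}\big(\mathbb P_\phi(\delta>c)\big),\qquad q(c)=c-z_c(c)/\sqrt J .$$
By part (b), for each $c$ the map $\phi\mapsto z_\phi(c)$ is either $\sqrt J$-Lipschitz or identically $\pm\infty$. For $c<c'$,
$$z_{c'}(c')\le z_{c'}(c)\le z_c(c)+\sqrt J\,(c'-c),$$
so $q$ is nondecreasing.

Define $\delta^*=\sup\{c:q(c)<G\}$. Then $\delta^*>c$ implies $G>q(c)$, and $\delta^*<c$ implies $G\le q(c)$. Moreover,
$$\mathbb P_\phi(G>q(c))=\Phi\big(z_c(c)+\sqrt J(\phi-c)\big).$$
By the Lipschitz property, this is at most $\mathbb P_\phi(\delta>c)$ when $c\ge\phi$, and at least $\mathbb P_\phi(\delta>c)$ when $c\le\phi$. Hence
$$\mathbb P_\phi(\delta^*>c)\le\mathbb P_\phi(\delta>c)\quad(c\ge\phi),\qquad \mathbb P_\phi(\delta^*<c)\le\mathbb P_\phi(\delta\le c)\quad(c\le\phi).$$
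Taking left limits in $c$ replaces $\{\delta\le c\}$ by $\{\delta<c\}$. Letting $c\to\pm\infty$ shows that $\delta^*$ is almost surely finite.

The positive and negative parts of $\delta^*-\phi$ are thus stochastically no larger than those of $\delta-\phi$. The loss is a sum of nondecreasing functions of these two parts, which proves the claim. ∎

## C Derivations for the Algorithm with Clipping

Since $J=\min Q$, multiplying all levels by $c\ge1$ increases $J$ and each $J_j^*$ by a factor of at most $c^2$. Therefore
$$\mathcal E_k^*(c\mu)\ge c^{-2}\,\mathcal E_k^*(\mu).\tag{8}$$

*Proof of Theorem 5(a).* As in Appendix A.3, it suffices to bound the risk of an estimator $\tilde\phi$ of $\phi$. When $k\ge1$, we treat client $k$ as non-private.

Choose a coordinate $r$ uniformly and independently. Regress $\tilde\phi_r$ on $(X_{1,r},\dots,X_{N,r})$:
$$\tilde\phi_r=\sum_iw_iX_{i,r}+R,\qquad \mathbb E[RX_{i,r}]=0,\qquad s^2=\mathbb ER^2 .$$
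The conditional mean of $\phi_r$ given $(X,r,\tilde\phi)$ is a fixed linear combination of the $X_{i,r}$. Hence $\mathbb E[R\phi_r]=0$, and $\mathbb E\|\tilde\phi-\phi\|^2=d\,\mathcal R(w,s)$.

Fix a private client $i$. Under zCDP, the Kullback–Leibler divergence from the output law to the output law with $i$ emptied is at most $\rho_i$. The latter law does not depend on $X_i$. As in [18, 22], it follows that
$$I(X_i;\tilde\phi\mid X_{-i})\le\rho_i .$$

The residual $\xi=X_i-\mathbb E[X_i\mid X_{-i}]$ is independent of $X_{-i}$ and has law $\mathcal N(0,vI_d)$ for some $v\ge\sigma_i^2$. From $(\tilde\phi,X_{-i},r)$ one can compute $w_i\xi_r+R$, and $R$ is uncorrelated with $\xi_r$. If $w_i\ne0$, the best multiple of this quantity estimates $\xi_r$ with mean squared error $vs^2/(s^2+w_i^2v)$. The Gaussian law maximizes entropy for a given second moment, so
$$\rho_i\ge\frac d2\log\Big(1+\frac{w_i^2v}{s^2}\Big).$$
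Using $e^x-1\le xe^x$, we obtain
$$w_i^2\le s^2a_i\big(e^{2\rho_i/d}-1\big)\le e^{2\bar\rho/d}\mu_i^2s^2 .$$
This also holds if $w_i=0$. Lemma 7 and (8) complete the proof. ∎

*Proof of Theorem 5(b).* Let $b_i$ and $t$ be computed from the levels $\mu_i/\zeta$. Emptying a private client $i$ leaves $\bar X$ unchanged. It moves the mean of $Y$ by at most
$$b_i\,\zeta\sigma_i\sqrt d\le t\mu_i\sigma_i\sqrt d=t\sqrt{2\rho_i}.$$
A Gaussian mechanism with sensitivity $\Delta$ and noise $\mathcal N(0,t^2I)$ is $\Delta^2/(2t^2)$-zCDP [18]. This proves privacy.

For a private client, $X_i-\bar X\sim\mathcal N(0,(\sigma_i^2+1/\bar a)I_d)$, and $\sigma_i^2+1/\bar a\le(1+\eta)\sigma_i^2$. Let $D_i$ be the displacement caused by the projection, and put $x_0=\sqrt{2\log2N}$. The bound $\mathbb P(\|Z\|>\sqrt d+x)\le e^{-x^2/2}$ gives
$$\mathbb E\|D_i\|^2\le(1+\eta)\sigma_i^2\int_0^\infty2x\,e^{-(x_0+x)^2/2}\,dx\le\frac{(1+\eta)\sigma_i^2}{N}.$$

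Without projection, each party's estimate of $\phi$ has the form $\sum_iw_iX_i+sZ$. Its risk $E$ is at least $d\sum_iw_i^2\sigma_i^2$. By the Minkowski and Cauchy–Schwarz inequalities, projection changes this estimate in $L^2$ by at most
$$\sqrt{\frac{1+\eta}{N}}\sum_i|w_i|\sigma_i\le\sqrt{\frac{(1+\eta)E}{d}} .$$
Projection therefore multiplies each $\mathcal E_k$ by at most $\big(1+\sqrt{(1+\eta)/d}\big)^2$. Now apply Theorems 1(a) and 2(b) at the levels $\mu_i/\zeta$, followed by (8). ∎

## D Limitations

The exact finite-sample results concern the distance-scaled Gaussian guarantee, which is the one provided by the unclipped mechanism of [1]. Under standard client-level zCDP, our bounds match only in the regime stated after Theorem 5. We do not claim optimality under pure DP or for a single pair $(\epsilon_i,\delta_i)$, so the results of [6, 7] are not special cases of ours.

The variances, designs and privacy levels are assumed public, and the server is trusted. For orthogonal designs, we have not determined whether another jointly private protocol improves the worst-case factor $9/8$. For arbitrary designs, the gap between $d$ and $d+1$ remains open.
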